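\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{Aassumption}{Assumption}
\newtheorem{Sassumption}{Assumption}
\renewcommand{\theAassumption}{A\arabic{Aassumption}}
\renewcommand{\theSassumption}{S\arabic{Sassumption}}

\begin{document}

\title{An elementary proof of the error bounds for almost monotone schemes
for stationary Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Warin's error bounds for consistent,
almost monotone schemes solved up to a small residual. The equation is a
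stationary, possibly degenerate, Hamilton-Jacobi-Bellman equation in $\R^N$ with
bounded Lipschitz coefficients and a large enough discount rate. Both bounds
follow from one comparison lemma, proved from the definitions by calculus and
convolution. No switching system, no equation with shaken coefficients and no
Crandall-Ishii lemma is used. Under the same assumptions, the argument raises the
exponent $\min_i k_i/(3i-2)$ of the weaker bound to $\min_i k_i/(2i-1)$, where
the $k_i$ are the orders of consistency.
\end{abstract}

\noindent{\bf Keywords:} Hamilton-Jacobi-Bellman equations, viscosity solutions,
almost monotone schemes, error bounds.
\vspace{2mm}

\noindent{\bf MSC2020:} 49L25, 65N12, 65N15.

\section*{Introduction}

The value function of a discounted stochastic control problem solves the
Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{hjb}
F(x,u,Du,D^2u)=0\quad\text{in }\R^N,
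\end{equation}
where, $\mathcal A$ being the set of controls,
\begin{align*}
F(x,t,q,X)&=\sup_{\alpha\in\mathcal A}\mathcal L^\alpha(x,t,q,X),\\
\mathcal L^\alpha(x,t,q,X)&=-\tr[a^\alpha(x)X]-b^\alpha(x)\cdot q
+c^\alpha(x)t-f^\alpha(x).
\end{align*}
In the notation of Barles and Souganidis \cite{BS91}, a scheme for \eqref{hjb}
with parameter $h$ reads
\[
S(h,x,u_h(x),[u_h]_x)=0,\qquad x\in\R^N.
\]
Warin \cite{War13} studied schemes that are monotone up to $O(h^p)$, are solved
up to $O(h^r)$, and have consistency error $O(\sum_i h^{k_i}|D^i\phi|_0)$. For
bounded Lipschitz coefficients and a large enough discount rate, his main theorem
states that
\begin{equation}\label{warin}
u-u_h\le C\big(h^{\min(p,r)}+h^{\min_i\frac{k_i}{i}}\big),\qquad
u_h-u\le C\big(h^{\min(p,r)}+h^{\min_i\frac{k_i}{3i-2}}\big).
\end{equation}
For the second bound he also assumes that finitely many controls approximate the
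coefficients uniformly, to any accuracy. The case of a monotone scheme solved
exactly is due to Barles and Jakobsen \cite{BJ05}.

The known proofs treat the two bounds separately. The first bound uses Krylov's
shaking of the coefficients \cite{Kry00,BJ02}: one solves a perturbed HJB
equation, proves Lipschitz and continuous dependence estimates for it, and
mollifies its solution. For the second, \cite{BJ05,BJ07,War13} reduce to finitely
many controls and introduce a shaken switching system. This requires existence,
comparison, Lipschitz and continuous dependence results for such systems, and a
rate of convergence as the switching cost vanishes. The method is still used in
recent work such as \cite{XY26}. The other general route is probabilistic and
goes through piecewise constant controls \cite{Kry99,Kry00,JPR19}. It also
requires shaking and a rate of convergence for an intermediate control problem.
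One can instead shake the scheme itself \cite{BJ02,Kry05}, but this needs
estimates on $u_h$ that are known only for particular schemes.

Our proof solves no auxiliary nonlinear problem. We first note that $u_h$
satisfies the viscosity inequalities up to an error controlled by the derivatives
of the test function (Lemma \ref{scheme}). After this the scheme plays no role.
We then show that any approximate subsolution in this sense becomes a classical
approximate subsolution after a sup-convolution and a mollification (Lemmas
\ref{freeze} and \ref{smooth}). The key is to mollify with a kernel $\rho_\delta$
that has exponential tails. For a second order operator $L$ with constant
coefficients, such a kernel satisfies
\[
(\beta+L)\rho_\delta\ge0\qquad\text{with $\beta$ of order }\delta^{-2}.
\]
Convolution with $(\beta+L)\rho_\delta$ therefore turns an inequality between
functions into a differential inequality between their mollifications. A
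comparison estimate follows (Lemma \ref{compare}). Applied to $(u,u_h)$ it gives
the first bound in \eqref{warin}. Applied to $(u_h,u)$ it gives the second, with
$2i-1$ in place of $3i-2$ and without the extra assumption on the controls. We
have not found this better exponent in the literature on general schemes.

Several ingredients are borrowed. Sup-convolution comes from \cite{LL86,JLS88}.
Mollifying subsolutions of a convex equation to obtain error bounds is Krylov's
idea \cite{Kry00}. For uniformly elliptic equations, Caffarelli and Souganidis
\cite{CS08} and Turanova \cite{Tur13} treat the sup-convolution of the numerical
solution as an approximate viscosity solution, and Turanova also freezes the
coefficients. Inequality \eqref{matrix} is the one usually drawn from the
Crandall-Ishii lemma \cite{CIL92}; here it comes from minimizing a quadratic
form. Lemma \ref{smooth} is a quantitative relative of the fact that viscosity
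subsolutions of linear equations are distributional subsolutions \cite{Ish95}.
Its balance between a uniform error $\delta^3$ and a mollification at scale
$\delta$ also appears in the analysis of switching systems in \cite{BJ07}, where
the argument is credited to P.-L. Lions.

Section 1 contains the whole proof. Section 2 evaluates the exponents for two
usual types of schemes. The letter $C$ denotes constants that depend only on the
dimensions, on the constants in the assumptions (including the gap in \ref{A2})
and on $|u|_0$.

\section{Main result}

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors,
$|g|_0$ for the supremum of $|g|$, $[g]_1$ for the Lipschitz constant of $g$, and
$|g|_1=|g|_0+[g]_1$. The space of bounded continuous functions is $C_b(\R^N)$. We
abbreviate
\[
F[\phi](x)=F(x,\phi(x),D\phi(x),D^2\phi(x)),\qquad \br{x}=(1+|x|^2)^{1/2}.
\]
The assumptions on the equation are the following.

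\begin{Aassumption}\label{A1}
We have $a^\alpha=\frac12\sigma^\alpha(\sigma^\alpha)^t$ with $\sigma^\alpha$ of
size $N\times P$, and for all $\alpha\in\mathcal A$
\[
c^\alpha\ge\lambda>0,\qquad
|\sigma^\alpha|_1+|b^\alpha|_1+|c^\alpha|_1+|f^\alpha|_1\le K .
\]
\end{Aassumption}

\begin{Aassumption}\label{A2}
$\lambda>\sup_\alpha\big(\frac12[\sigma^\alpha]_1^2+[b^\alpha]_1\big)$.
\end{Aassumption}

Under \ref{A1}, equation \eqref{hjb} has a unique viscosity solution
$u\in C_b(\R^N)$, see \cite{BJ02}. We quote this only to name $u$: the proof uses
nothing about $u$ beyond the definition of a bounded continuous viscosity
solution.

The assumptions on the scheme are required for all $h\in(0,1]$, $x\in\R^N$ and
$t\in\R$. The constants $p$, $r$, $\bar\lambda$, $\tilde C$ and $k_1,\dots,k_m$
are positive.

\begin{Sassumption}[Almost monotonicity]\label{S1}
For $v\ge w$ in $C_b(\R^N)$ and $s\ge0$,
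\begin{align}
S(h,x,t,[v]_x)&\le S(h,x,t,[w]_x)+Kh^p\min(|v|_1,|w|_1),\label{mono}\\
S(h,x,t+s,[v+s]_x)&\ge S(h,x,t,[v]_x)+\bar\lambda s.\label{shift}
\end{align}
Condition \eqref{mono} is void when neither $v$ nor $w$ is Lipschitz.
\end{Sassumption}

\begin{Sassumption}[Regularity]\label{S2}
For fixed $h$ and $\phi\in C_b(\R^N)$, the map $t\mapsto S(h,x,t,[\phi]_x)$ is
uniformly continuous on bounded sets, uniformly in $x$.
\end{Sassumption}

\begin{Sassumption}[Consistency]\label{S3}
If $\phi$ is smooth and bounded, with bounded derivatives, then
\[
\big|F[\phi](x)-S(h,x,\phi(x),[\phi]_x)\big|\le K\sum_{i=1}^m h^{k_i}|D^i\phi|_0 .
\]
\end{Sassumption}

\begin{Sassumption}[Approximate solution]\label{S4}
The function $u_h\in C_b(\R^N)$ satisfies
\[
|S(h,x,u_h(x),[u_h]_x)|\le\tilde Ch^r .
\]
\end{Sassumption}

\begin{remark}
These are the assumptions of \cite{War13}, less some that we do not need. We have
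spelled out what its proof uses tacitly: $h\le1$, $\bar\lambda>0$, $u_h$ is
bounded, and the residual bound holds at every $x$.

The term $|c^\alpha|_1$ in \ref{A1} is missing from the printed assumption in
\cite{War13}. It belongs to the Barles-Jakobsen setting used there, and
\eqref{warin} is false without it. Indeed, take $N=1$, one control,
$\sigma=b=0$, $f=1$ and $c$ continuous with $1\le c\le2$, so that $u=1/c$. The
scheme $S=c(x)t-1+t-\phi(x+h)$ has an exact solution $u_h$ by contraction, and
\ref{S1}--\ref{S4} hold with $m=k_1=p=r=1$. Since
$u_h(\cdot+h)-u_h=c\,(u_h-u)$, the bounds \eqref{warin} imply
$|u(\cdot+h)-u|_0=O(h)$, which forces $c$ to be Lipschitz.
\end{remark}

A \emph{test function} is a smooth function on $\R^N$, possibly unbounded, whose
derivatives of every order $i\ge1$ are bounded. For $\eps\in(0,1]$ we put
\[
\|\phi\|_\eps=\max_{1\le i\le m}\eps^{i-1}|D^i\phi|_0 .
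\]
This seminorm is nondecreasing in $\eps$. We say that $\phi$ \emph{touches $v$
from above (below) at $x$} if $\phi(x)=v(x)$ and $\phi\ge v$ ($\phi\le v$) on all
of $\R^N$.

\begin{definition}
Let $\eta\ge0$. A function $v\in C_b(\R^N)$ is an \emph{$\eta$-subsolution at
scale $\eps$} if
\[
F[\phi](x)\le\eta\,(1+\|\phi\|_\eps)
\]
whenever a test function $\phi$ touches $v$ from above at $x$. It is an
\emph{$\eta$-supersolution at scale $\eps$} if
$F[\phi](x)\ge-\eta\,(1+\|\phi\|_\eps)$ whenever a test function $\phi$ touches
$v$ from below at $x$.
\end{definition}

The viscosity solution $u$ has both properties with $\eta=0$, at every scale. The
first lemma is the counterpart for $u_h$. Set
\[
R=\max\Big(|u|_0,\frac{K+\tilde C}{\bar\lambda}\Big),\qquad
E_h(\eps)=h^{\min(p,r)}+\sum_{i=1}^m h^{k_i}\eps^{1-i}.
\]

\begin{lemma}\label{scheme}
Assume \ref{A1} and \ref{S1}--\ref{S4}. Then $|u_h|_0\le R$, and for every
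$\eps\in(0,1]$ the function $u_h$ is a $CE_h(\eps)$-subsolution and a
$CE_h(\eps)$-supersolution at scale $\eps$.
\end{lemma}

\begin{proof}
By \ref{S3}, $|S(h,x,0,[0]_x)|=|F(x,0,0,0)|\le K$. Suppose that
$\omega=\sup u_h>0$. Then \eqref{shift}, followed by \eqref{mono} for the pair
$0\ge u_h-\omega$, gives
\[
\tilde C\ge S(h,x,u_h(x),[u_h]_x)\ge S(h,x,u_h(x)-\omega,[0]_x)+\bar\lambda\omega .
\]
Along a maximizing sequence for $u_h$, \ref{S2} yields
$\bar\lambda\omega\le K+\tilde C$. If $\omega'=-\inf u_h>0$, we get in the same
way $-\tilde C+\bar\lambda\omega'\le S(h,x,u_h(x)+\omega',[0]_x)$, and then
$\bar\lambda\omega'\le K+\tilde C$. Hence $|u_h|_0\le R$.

Let a test function $\phi$ touch $u_h$ from above at $x$. We truncate it so that
the scheme can be applied. Fix a smooth nondecreasing $\chi$ with $\chi(t)=t$ on
$[-1,1]$ and $\chi'=0$ outside $[-2,2]$. Put $B=1+R+\|\phi\|_\eps$ and
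$\tilde\phi=B\chi(\phi/B)$. Then $\tilde\phi\ge B\chi(u_h/B)=u_h$, and
$\tilde\phi=\phi$ near $x$. Since $\|\phi/B\|_\eps\le1$, the chain rule bounds
$|D^i(\chi(\phi/B))|$ by $C\sum_{l=1}^i\eps^{l-i}\le C\eps^{1-i}$ for
$1\le i\le m$. Thus $|\tilde\phi|_1+\|\tilde\phi\|_\eps\le CB$. By \ref{S3},
\eqref{mono} and \ref{S4},
\[
F[\phi](x)=F[\tilde\phi](x)
\le S(h,x,u_h(x),[u_h]_x)+Kh^p|\tilde\phi|_1+K\sum_{i=1}^m h^{k_i}|D^i\tilde\phi|_0
\le CB\,E_h(\eps).
\]
If $\phi$ touches from below, then $\tilde\phi\le u_h$, and the same three
assumptions give $F[\phi](x)\ge-CB\,E_h(\eps)$.
\end{proof}

We now describe the regularization. By \ref{A2} we can fix $\theta>1$ such that
\[
\gamma:=\lambda-\sup_\alpha\Big(\frac\theta2[\sigma^\alpha]_1^2+[b^\alpha]_1\Big)>0,
\qquad\text{and we set}\quad\Lambda=\frac{(R+1)K}{\gamma}.
\]
Let $\delta\in(0,1]$, and from now on let $\eps=\delta^2$. The function
$\psi(e)=\Lambda(\delta^2+|e|^2)^{1/2}=\Lambda\delta\br{e/\delta}$ is a test
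function, and
\begin{equation}\label{psi}
|D\psi|\le\Lambda,\qquad
D^2\psi(e)\le\Lambda(\delta^2+|e|^2)^{-1/2}I,\qquad
\|\psi\|_\eps\le\|\psi\|_\delta\le C.
\end{equation}
Let $\rho$ be the probability density proportional to $\exp(-\br x)$, and let
$\rho_\delta(x)=\delta^{-N}\rho(x/\delta)$. The kernel $\rho$ is even, has finite
moments, and each of its derivatives is bounded by a constant times $\rho$. Given
$v\in C_b(\R^N)$ with $|v|_0\le R$, define
\[
V(x)=\max_{y\in\R^N}\{v(y)-\psi(y-x)\},\qquad w=\rho_\delta*V .
\]
Clearly $v-\Lambda\delta\le V\le R$ and $[V]_1\le\Lambda$. So $w$ is a bounded
test function, and the usual bounds for the mollification of a Lipschitz function
give
\begin{equation}\label{moll}
w\ge v-C\delta,\qquad |D^2w|_0\le C/\delta,\qquad
\|w\|_\delta+\|\rho_\eps*V\|_\eps\le C .
\end{equation}
Using the maximizer for $V(x)$ as a competitor for $V(x\pm e)$, we get from
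\eqref{psi} that $V(x+e)+V(x-e)\ge2V(x)-\Lambda|e|^2/\delta$. By \eqref{moll},
$w(x+e)+w(x-e)\le2w(x)+C|e|^2/\delta$. We integrate both inequalities against
$\rho_\eps(e)$. Since $\eps^2/\delta=\delta^3$, this gives
\begin{equation}\label{second}
V\le\rho_\eps*V+C\delta^3,\qquad \rho_\eps*w\le w+C\delta^3 .
\end{equation}

The sup-convolution allows us to freeze the coefficients. For
$\alpha\in\mathcal A$ and $x_0\in\R^N$, let $L$ be the operator with constant
coefficients
\[
L\phi=-\tr[a^\alpha(x_0)D^2\phi]-b^\alpha(x_0)\cdot D\phi+c^\alpha(x_0)\phi .
\]
No constant $C$, $C_0$ or $C_1$ below depends on $\alpha$, $x_0$, $\delta$,
$\eta$ or $v$.

\begin{lemma}\label{freeze}
Assume \ref{A1} and \ref{A2}. Let $v$ be an $\eta$-subsolution at scale
$\eps=\delta^2$ with $|v|_0\le R$. If a test function $\phi$ touches $V$ from
above at $x$, then
\[
L\phi(x)\le g(x)+C\eta\,(1+\|\phi\|_\eps),\qquad\text{where}\quad
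g(x)=f^\alpha(x_0)+C_1\Big(\delta+\frac{\br{x-x_0}-1}{\delta}\Big)
\]
and $C_1>0$ is a constant.
\end{lemma}

\begin{proof}
We drop the index $\alpha$. Let $y$ be a maximizer for $V(x)$, and let
$s=(\delta^2+|y-x|^2)^{1/2}$, so that $\phi(x)=v(y)-\Lambda s$. Since
$V\le\phi$,
\begin{equation}\label{double}
v(y')\le\phi(x')+\psi(y'-x')\quad\text{for all }x',y',
\qquad\text{with equality at }(x',y')=(x,y).
\end{equation}
In particular $x'\mapsto\phi(x')+\psi(y-x')$ is minimal at $x$. By \eqref{psi},
\[
q:=D\phi(x)=D\psi(y-x),\qquad |q|\le\Lambda,\qquad
X:=D^2\phi(x)\ge-(\Lambda/s)I .
\]
Put $\kappa=\theta\Lambda/s$ and $M=\kappa(X+\kappa I)^{-1}$. Then
$0<M\le\frac{\theta}{\theta-1}I$. For each $e\in\R^N$, the point $\xi=Me$
minimizes the convex function $\xi\mapsto X\xi\cdot\xi+\kappa|e-\xi|^2$.

Define a test function $\Phi$ by
\[
\Phi(y+e)=\phi(x+Me)+\psi(y+e-x-Me).
\]
By \eqref{double}, it touches $v$ from above at $y$. By \eqref{psi} and the bound
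on $M$, $\|\Phi\|_\eps\le C(1+\|\phi\|_\eps)$. Its gradient at $y$ is
$Mq+(I-M)q=q$. With $Y=D^2\Phi(y)$, the hypothesis on $v$ therefore gives
\begin{equation}\label{sub}
\mathcal L^\alpha(y,v(y),q,Y)\le C\eta\,(1+\|\phi\|_\eps).
\end{equation}
Since $D^2\psi(y-x)\le\kappa I$, we have for all $e,\xi\in\R^N$
\begin{equation}\label{matrix}
Ye\cdot e\le XMe\cdot Me+\kappa|e-Me|^2\le X\xi\cdot\xi+\kappa|e-\xi|^2 .
\end{equation}
Take for $e$ and $\xi$ the $j$-th columns of $\sigma(y)$ and $\sigma(x_0)$, and
sum over $j$:
\[
\tr[a(y)Y]-\tr[a(x_0)X]\le\frac\kappa2|\sigma(y)-\sigma(x_0)|^2 .
\]
For the terms of order zero,
$c(x_0)\phi(x)-c(y)v(y)\le R\,|c(y)-c(x_0)|-\lambda\Lambda s$. Let
$d=\min(|x-x_0|,1)$. Each coefficient $\zeta\in\{\sigma,b,c,f\}$ satisfies
$|\zeta(y)-\zeta(x_0)|\le[\zeta]_1s+2Kd$. Hence
\begin{align*}
&L\phi(x)-f(x_0)-\mathcal L^\alpha(y,v(y),q,Y)\\
&\qquad\le\frac{\theta\Lambda}{2s}\big([\sigma]_1s+2Kd\big)^2
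+\Lambda\big([b]_1s+2Kd\big)+(R+1)K(s+2d)-\lambda\Lambda s\\
&\qquad\le\big((R+1)K-\gamma\Lambda\big)s+C\Big(d+\frac{d^2}{s}\Big)
\le C\Big(\delta+\frac{d^2}{\delta}\Big).
\end{align*}
The last step uses the choice of $\Lambda$, together with $s\ge\delta$ and
$d\le\delta+d^2/\delta$. We conclude by \eqref{sub} and the inequality
$d^2\le3(\br{x-x_0}-1)$.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{smooth}
Under the assumptions of Lemma \ref{freeze}, $F[w]\le C(\eta+\delta)$ in $\R^N$.
\end{lemma}

\begin{proof}
Fix $\alpha$ and $x_0$. We must show that
$Lw(x_0)\le f^\alpha(x_0)+C(\eta+\delta)$. Since $|D\rho|+|D^2\rho|\le C\rho$,
there is a constant $C_0\ge1$ with
$|L\rho_\delta|\le C_0\delta^{-2}\rho_\delta$. Setting $\beta=C_0\delta^{-2}$, we
obtain
\begin{equation}\label{positive}
0\le(\beta+L)\rho_\delta\le2\beta\rho_\delta .
\end{equation}

We compare $V$ with a solution $\phi$ of the linear equation
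\begin{equation}\label{resolvent}
(\beta+L)\phi=G,\qquad G:=\beta\,\rho_\eps*V+g .
\end{equation}
The right-hand side $G$ is a test function that tends to $+\infty$ at infinity,
and $\|G\|_\eps\le C\beta+C/\delta\le C\beta$ by \eqref{moll}. Write
$\sigma,b,c$ for the coefficients at $(\alpha,x_0)$, let $Z$ be a standard
Gaussian vector in $\R^P$, and take
\[
\phi(x)=\int_0^\infty e^{-(\beta+c)t}\,
\mathbb E\,G\big(x+tb+\sqrt t\,\sigma Z\big)\,dt .
\]
By Gaussian integration by parts, the integrand $H(t,x)$ satisfies
$\partial_tH=-(\beta+L)H$. Integrating in $t$ gives \eqref{resolvent}. Moreover
$(\beta+c)\phi$ is an average of translates of $G$, for a probability law with
finite first moment. So $\phi$ is a test function with $\|\phi\|_\eps\le C$, and
$(\beta+c)\phi-G$ is bounded. In particular $\phi$ tends to $+\infty$ at
infinity.

Thus $V-\phi$ attains its maximum $\omega$ at some point $x$. Suppose that
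$\omega>0$. Then $L\phi\le L(\phi+\omega)$, and $\phi+\omega$ touches $V$ from
above at $x$. By \eqref{resolvent} and Lemma \ref{freeze},
\[
\beta\,(\rho_\eps*V-\phi)(x)=L\phi(x)-g(x)\le C\eta .
\]
With \eqref{second}, this gives
$\beta\omega\le C\eta+C\beta\delta^3\le C(\eta+\delta)$. Whatever the sign of
$\omega$, we have therefore
\[
V\le\phi+C(\eta+\delta)/\beta\quad\text{in }\R^N .
\]
Convolve this inequality with $(\beta+L)\rho_\delta$. By \eqref{positive}, this
kernel is nonnegative and has mass at most $2\beta$. The operator $L$ commutes
with the convolutions, because $\rho_\delta$ and its derivatives decay
exponentially and $\phi$ grows at most linearly. We find
\[
\beta w+Lw\le\rho_\delta*G+C(\eta+\delta)
=\beta\,\rho_\eps*w+\rho_\delta*g+C(\eta+\delta).
\]
By \eqref{second}, $\beta(\rho_\eps*w-w)\le C\delta$. Since
$\br e-1\le|e|^2$, we also have
$(\rho_\delta*g)(x_0)\le f^\alpha(x_0)+C\delta$. Evaluating at $x_0$ ends the
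proof.
\end{proof}

Being smooth, $w$ can serve as a test function for a supersolution.

\begin{lemma}\label{compare}
Assume \ref{A1} and \ref{A2}, and let $\delta\in(0,1]$. Let $v$ be an
$\eta$-subsolution at scale $\delta^2$ with $|v|_0\le R$, and let $z$ be an
$\eta'$-supersolution at scale $\delta$. Then
\[
v-z\le C(\delta+\eta+\eta')\quad\text{in }\R^N .
\]
\end{lemma}

\begin{proof}
For $\tau\in(0,1]$, the function $w-z-\tau\br\cdot$ attains its maximum $\omega$
at some point $x$. The test function $\phi=w-\tau\br\cdot-\omega$ touches $z$
from below at $x$, and $\|\phi\|_\delta\le C$ by \eqref{moll}. If $\omega>0$,
then \ref{A1} and Lemma \ref{smooth} give
\[
-C\eta'\le F[\phi](x)\le F[w](x)+C\tau-\lambda\omega
\le C(\eta+\delta+\tau)-\lambda\omega .
\]
So in all cases $w-z\le\tau\br\cdot+C(\delta+\eta+\eta'+\tau)$. Let $\tau\to0$
and recall that $v\le w+C\delta$.
\end{proof}

The main result follows by applying this lemma twice.

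\begin{theorem}\label{main}
Assume \ref{A1}, \ref{A2} and \ref{S1}--\ref{S4}. Then for all $h\in(0,1]$, in
$\R^N$,
\begin{align*}
u-u_h&\le C\Big(h^{\min(p,r)}+h^{\min_{1\le i\le m}\frac{k_i}{i}}\Big),\\
u_h-u&\le C\Big(h^{\min(p,r)}+h^{\min_{1\le i\le m}\frac{k_i}{2i-1}}\Big).
\end{align*}
In particular both bounds \eqref{warin} hold.
\end{theorem}

\begin{proof}
By Lemma \ref{scheme}, we may apply Lemma \ref{compare} to $(v,z)=(u,u_h)$ with
$\eta=0$ and $\eta'=CE_h(\delta)$. We may also apply it to $(v,z)=(u_h,u)$ with
$\eta=CE_h(\delta^2)$ and $\eta'=0$. For every $\delta\in(0,1]$ we obtain
\begin{align*}
u-u_h&\le C\Big(h^{\min(p,r)}+\delta+\sum_{i=1}^m h^{k_i}\delta^{1-i}\Big),\\
u_h-u&\le C\Big(h^{\min(p,r)}+\delta+\sum_{i=1}^m h^{k_i}\delta^{2-2i}\Big).
\end{align*}
Take $\delta=h^{\min_i k_i/i}$ in the first line and
$\delta=h^{\min_i k_i/(2i-1)}$ in the second. Each term of the sums is then at
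most $\delta$. Finally \eqref{warin} follows because $2i-1\le3i-2$ and $h\le1$.
\end{proof}

\begin{remark}
The gain in the exponent comes from the second differences used to prove
\eqref{second}. The Lipschitz bounds on $V$ and $w$ alone give \eqref{second} for
$\eps=\delta^3$, and with that choice the proof returns exactly the exponent
$\min_i k_i/(3i-2)$ of \eqref{warin}. We do not claim that
$\min_i k_i/(2i-1)$ is optimal.
\end{remark}

\section{Some numerical schemes}

We evaluate the exponents for the two types of consistency error met in
\cite{War13}. In both cases we assume \ref{A1}, \ref{A2}, \ref{S1}, \ref{S2} and
\ref{S4}. If the derivative of order $i$ is absent from the consistency error,
then \ref{S3} holds with $k_i$ as large as we wish, and this index can be
ignored.

\subsection{Schemes of Camilli-Falcone type}

Suppose that the consistency error is at most $Kh\sum_{i=1}^4|D^i\phi|_0$, as is
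typical of semi-Lagrangian schemes \cite{CF95}, and that $\min(p,r)\ge\frac14$.
Theorem \ref{main} gives
\[
-Ch^{1/7}\le u-u_h\le Ch^{1/4},
\]
whereas \eqref{warin} gives $h^{1/10}$ on the left.

\subsection{Finite difference schemes}

Suppose that the consistency error is at most
$K(h|D^2\phi|_0+h^2|D^4\phi|_0)$ and that $\min(p,r)\ge\frac12$. Theorem
\ref{main} gives
\[
-Ch^{2/7}\le u-u_h\le Ch^{1/2},
\]
whereas \eqref{warin} gives $h^{1/5}$ on the left.

\begin{remark}
These bounds use only the abstract assumptions. For particular schemes of the two
types, arguments based on their structure give the better two-sided rates
$h^{1/4}$ and $h^{1/2}$, see \cite{BJ02,Kry05,War13}.
\end{remark}

\end{document}
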